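\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qs}{Q^\star}
\newcommand{\ind}{\mathbf{1}}

\title{Soft $Q$-Learning in Non-Markovian Environments:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider soft $Q$-learning on stationary ergodic data from a non-Markovian environment. Velicheti, Bose and Ba\c{s}ar state that the iterates converge almost surely to the fixed point of an averaged soft Bellman equation. We give a short proof that rests on one inequality: the excess of the error over a threshold is dominated by a queue with negative drift. The proof uses no differential equation, martingale or decomposition of the iterates. The published statement allows all Robbins--Monro learning rates, and in that generality it is false. Our argument works under a condition on the sample path that is necessary as well as sufficient. The condition holds in every ergodic environment for nonincreasing rates of order $1/n$, and for all Robbins--Monro rates when correlations are summable. Every other nonincreasing Robbins--Monro schedule fails in some ergodic environment.
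\end{abstract}

\section{Introduction}

A learning agent rarely sees the state of the world. It keeps a finite summary of its past and learns as if that summary were a Markov state~\cite{DVZ}. Before one can compare such summaries, one must know that learning converges for each of them. Velicheti, Bose and Ba\c{s}ar~\cite{VBB} base their method of agent design on such a result. Their Theorem~1 asserts that soft $Q$-learning converges almost surely whenever the data are stationary and ergodic, every state-action pair has positive probability, and the learning rates satisfy the Robbins--Monro conditions.

One approach to such results is the ODE method. Following Chandak et al.~\cite{CSBD}, the proof in~\cite{VBB} separates a mean field, a martingale and a non-Markovian correction, and then appeals to the general theory of stochastic approximation. Kara~\cite{Kara} treats linear function approximation through a Poisson equation, under a mixing-type hypothesis.

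A more elementary line of work descends from~\cite{JJS,SL}. The simplest proof we know for ergodic data is that of Kara and Y\"uksel~\cite[Theorem~2.1]{KY}, for ordinary $Q$-learning with rates given by reciprocal visit counts. It splits the error into three auxiliary recursions, finds a threshold that one part cannot recross, and reaches that threshold by repeated comparison with further recursions. Sinha, Geist and Mahajan~\cite{SGM} use a similar splitting for regularized $Q$-learning in partially observed Markov decision processes (POMDPs).

In this paper, we bound the error directly. Read literally, Theorem~1 of~\cite{VBB} is false, so we also determine what can be proved in its place. We show that (i) one pathwise condition implies convergence (Lemma~\ref{lem:path}) and is necessary for it (Theorem~\ref{thm:converse}); (ii) the condition holds with no further hypothesis on the environment for nonincreasing $\mathcal{O}(1/n)$ rates, and with no further hypothesis on the rates when correlations are summable (Theorem~\ref{thm:main}); and (iii) the order $1/n$ cannot be relaxed (Theorem~\ref{thm:sharp}). The convergence proof needs only Birkhoff's ergodic theorem in the first case, and only Chebyshev's inequality and the Borel--Cantelli lemma in the second. We do not revisit the results of~\cite{VBB} on optimizing the agent's kernel.

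\section{A Soft $Q$-Learner in a Non-Markovian Environment}
\label{sec:setup}

The agent states $\mathcal{S}$, actions $\mathcal{A}$ and observations $\mathcal{O}$ are finite sets, and time runs over the integers. At time $n$, the agent draws $A_n\sim\pi_b(\cdot|S_n)$. The environment returns $O_{n+1}$, whose law may depend on all past observations and actions. The agent collects $r_n=r(S_n,A_n,O_{n+1})$ and moves to $S_{n+1}\sim f_\theta(\cdot|S_n,A_n,O_{n+1})$. The parameter $\theta$ is arbitrary but fixed, and we suppress it. Our standing hypothesis is Assumption~3 of~\cite{VBB}.

\begin{assumption}[Ergodicity and coverage]\label{ass:erg}
The process $(S_n,A_n,O_{n+1})$ is stationary and ergodic, and $\tilde\pi(s,a):=P(S_0=s,A_0=a)>0$ for every pair $(s,a)$.
\end{assumption}

The transitions $Y_n=(S_n,A_n,O_{n+1},S_{n+1})$ are then stationary and ergodic too. Define
\begin{align*}
\bar r(s,a)&=\E[r_0\mid S_0=s,A_0=a],\\
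\bar P(s'|s,a)&=\E[f_\theta(s'|s,a,O_1)\mid S_0=s,A_0=a]=P(S_1=s'\mid S_0=s,A_0=a).
\end{align*}
Fix $\gamma\in(0,1)$ and $\tau>0$, write $\|\cdot\|$ for the supremum norm, and let $V_Q(s)=\tau\log\sum_a e^{Q(s,a)/\tau}$. Since $V_Q$ is increasing in $Q$ and $V_{Q+c}=V_Q+c$ for constants $c$,
\begin{equation}\label{eq:lip}
\|V_Q-V_{Q'}\|\le\|Q-Q'\|.
\end{equation}
By the contraction principle, the soft Bellman equation
\begin{equation}\label{eq:bellman}
\Qs(s,a)=\bar r(s,a)+\gamma\sum_{s'}\bar P(s'|s,a)\,V_{\Qs}(s')
\end{equation}
therefore has a unique solution. Soft $Q$-learning starts from any $Q_0$ and iterates
\begin{equation}\label{eq:update}
Q_{n+1}(s,a)=Q_n(s,a)+\alpha_n\ind_{\{S_n=s,A_n=a\}}\bigl[r_n+\gamma V_{Q_n}(S_{n+1})-Q_n(s,a)\bigr].
\end{equation}
Unless stated otherwise, the rates $\alpha_n\ge0$ are deterministic. The Robbins--Monro conditions are $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

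\begin{remark}[An extra hypothesis is unavoidable]\label{rem:periodic}
Take one state, one action and $r_n=O_{n+1}\in\{0,1\}$. Then $V_Q=Q$, and
\begin{equation}\label{eq:scalar}
Q_{n+1}=Q_n+\alpha_n\bigl[O_{n+1}-(1-\gamma)Q_n\bigr],\qquad \Qs=\frac{P(O_1=1)}{1-\gamma}.
\end{equation}
Let the observations alternate, with $O_1$ a fair coin. Assumption~\ref{ass:erg} holds. Let $\alpha_n=1/(n+1)$ for even $n$ and $\alpha_n=0$ for odd $n$. These are Robbins--Monro rates, but every effective update sees the value $O_1$. Thus $Q_n\to O_1/(1-\gamma)$, which never equals $\Qs=1/(2(1-\gamma))$. The gap in~\cite{VBB} is the passage from noise with zero stationary mean to tracking of the ODE. Theorem~\ref{thm:sharp} gives a counterexample with mixing data and rates such as $(n+1)^{-2/3}$.
\end{remark}

\section{Convergence of Soft $Q$-Learning}
\label{sec:main}

It is enough to add a hypothesis on either the rates or the environment.

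\begin{theorem}[Almost-sure convergence]\label{thm:main}
Let Assumption~\ref{ass:erg} and the Robbins--Monro conditions hold. Suppose that either
\begin{enumerate}
\item[\normalfont(a)] $\alpha_n$ is nonincreasing and $\sup_n n\alpha_n<\infty$; or
\item[\normalfont(b)] $\sum_{k\ge0}|\mathrm{Cov}(\varphi(Y_0),\varphi(Y_k))|<\infty$ for every real function $\varphi$.
\end{enumerate}
Then $Q_n\to\Qs$ almost surely. Consequently, the soft-greedy policies converge to $\widehat\pi(a|s)\propto e^{\Qs(s,a)/\tau}$.
\end{theorem}

The proof concerns the temporal difference at the fixed point,
\[
\xi_n=r_n+\gamma V_{\Qs}(S_{n+1})-\Qs(S_n,A_n).
\]
This is a function of $Y_n$ alone, so $|\xi_n|\le K$ for a constant $K$. For a pair $(s,a)$, a sign $\sigma=\pm1$ and a rational $\delta>0$, put
\begin{equation}\label{eq:g}
g_n=\ind_{\{S_n=s,A_n=a\}}\,(\sigma\xi_n-\delta).
\end{equation}
Equation~\eqref{eq:bellman} says that $\E[\xi_n\mid S_n,A_n]=0$. Hence $\E g_n=-\delta\tilde\pi(s,a)<0$.

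We say that the series $\sum_n\alpha_ng_n$ \emph{drains} if its partial sums $W_n=\sum_{k=0}^{n-1}\alpha_kg_k$ tend to $-\infty$ and their late upward swings vanish:
\[
W_n\to-\infty,\qquad U_N:=\sup_{n\ge m\ge N}(W_n-W_m)\to0 .
\]

\subsection{The Error as a Queue}

The first lemma contains the whole analysis of the algorithm. It involves no probability.

\begin{lemma}[Pathwise convergence]\label{lem:path}
Fix a sample path and any rates $\alpha_n\ge0$ with $\alpha_n\le1$ for large $n$. If $\sum_n\alpha_ng_n$ drains for every sequence~\eqref{eq:g}, then $Q_n\to\Qs$.
\end{lemma}

\begin{proof}
Let $\Delta_n=Q_n-\Qs$. Fix $(s,a)$ and $\sigma$, and write $x_n=\sigma\Delta_n(s,a)$ and $w_n=\alpha_n\ind_{\{S_n=s,A_n=a\}}$. By~\eqref{eq:update} and~\eqref{eq:lip},
\begin{equation}\label{eq:step}
x_{n+1}=(1-w_n)x_n+w_n(\sigma\xi_n+e_n),\qquad |e_n|\le\gamma\|\Delta_n\|.
\end{equation}
Once $\alpha_n\le1$, this gives $\|\Delta_{n+1}\|\le\max\{\|\Delta_n\|,\,K+\gamma\|\Delta_n\|\}$. So $\Delta_n$ cannot leave a ball about $0$ of radius at least $K/(1-\gamma)$, and $L:=\limsup_n\|\Delta_n\|$ is finite.

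Fix a rational $\delta>0$. Set $c=\gamma L+2\delta$, and let $y_n=(x_n-c)^+$ be the excess over $c$. For large $n$ we have $e_n\le c-\delta$. Subtracting $c$ from~\eqref{eq:step} and using $(1-w_n)(x_n-c)\le y_n$ yields
\begin{equation}\label{eq:lindley}
y_{n+1}\le(y_n+\alpha_ng_n)^+ .
\end{equation}
Take $N$ large and $n\ge N$. Sum~\eqref{eq:lindley} from the last time in $[N,n]$ at which $y$ vanishes, or from $N$ if there is no such time. This gives
\[
y_n\le\max\{U_N,\;y_N+W_n-W_N\}.
\]
Letting $n\to\infty$ and then $N\to\infty$, we get $y_n\to0$. This holds for all pairs and both signs, so $L\le\gamma L+2\delta$. As $\delta$ is arbitrary, $L=0$.
\end{proof}

\subsection{Negative Drift Drains the Queue}

The input $g_n$ in~\eqref{eq:lindley} does not involve the iterates, and its mean is strictly negative. Crude estimates therefore suffice. The two cases below are independent of each other.

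\begin{lemma}[Draining]\label{lem:drain}
Let $g_n$ be any bounded stationary ergodic sequence with mean $-\mu<0$, and let $\sum_n\alpha_n=\infty$. Then $\sum_n\alpha_ng_n$ drains almost surely if either {\normalfont(a)} $\alpha_n$ is nonincreasing and $\sup_nn\alpha_n<\infty$, or {\normalfont(b)} $\sum_n\alpha_n^2<\infty$ and $C:=\sum_{k\in\mathbb{Z}}|\mathrm{Cov}(g_0,g_k)|<\infty$.
\end{lemma}

\begin{proof}
It suffices to prove $U_N\to0$. Indeed, that conclusion for $g_n+\mu/2$ bounds $W_n+\frac\mu2\sum_{k<n}\alpha_k$ from above, which forces $W_n\to-\infty$. Fix a rational $\varepsilon\in(0,\mu)$, which we send to $0$ at the end.

(a) Let $G_j=\sum_{k=0}^{j-1}g_k$. By Birkhoff's theorem, almost surely $|G_j+\mu j|\le\varepsilon j$ for all large $j$. Hence $G_j-G_m\le2\varepsilon m$ for large $m$ and all $j\ge m$. For $n>m$, summation by parts gives
\[
W_n-W_m=\sum_{j=m+1}^{n-1}(\alpha_{j-1}-\alpha_j)(G_j-G_m)+\alpha_{n-1}(G_n-G_m)\le2\varepsilon\,m\alpha_m ,
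\]
because the coefficients are nonnegative and sum to $\alpha_m$. Thus $\limsup_NU_N\le2\varepsilon\sup_mm\alpha_m$.

(b) Since $\alpha_n\to0$, we can cut all late times into consecutive deterministic blocks $J$ with $\varepsilon\le\sum_{k\in J}\alpha_k\le2\varepsilon$. The block sum $Z_J=\sum_{k\in J}\alpha_kg_k$ has mean at most $-\mu\varepsilon$. Its variance is at most $C\sum_{k\in J}\alpha_k^2$, as $2\alpha_k\alpha_l\le\alpha_k^2+\alpha_l^2$. By Chebyshev's inequality,
\[
\sum_JP(Z_J>0)\le\frac{C}{\mu^2\varepsilon^2}\sum_k\alpha_k^2<\infty .
\]
So almost surely $Z_J\le0$ for all late blocks. A late interval consists of whole blocks and at most two fragments. Thus $\limsup_NU_N\le4\varepsilon\|g_0\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of the countably many sequences~\eqref{eq:g} is a function of $Y_n$ with negative mean. By Lemma~\ref{lem:drain}, almost surely all their series drain. Apply Lemma~\ref{lem:path}.
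\end{proof}

\begin{remark}[Relation to earlier work]
The ingredients are classical. Evaluating the noise at the fixed point is the device of Szepesv\'ari and Littman~\cite{SL}, also used in~\cite{KY,SGM}. With equality, \eqref{eq:lindley} is Lindley's waiting-time recursion~\cite{Lindley}, studied for ergodic inputs by Loynes~\cite{Loynes}. Derman and Sacks~\cite{DS} unroll a similar inequality to prove Dvoretzky's stochastic approximation theorem. Draining is a one-sided relative of the necessary and sufficient noise conditions in~\cite{KH,WCK}. Our contribution is to apply the queueing bound to the excess over $\gamma L+2\delta$, so that averaging and contraction are handled in a single step.

The proof uses only~\eqref{eq:lip} about $V_Q$, so it also covers the hard maximum. It covers the visit-count rates of~\cite{KY} as well. Indeed, the averages of $\sigma\xi_n-\delta$ along the visits to a pair tend to $-\delta$. The proof of Lemma~\ref{lem:drain}(a) needs nothing more, and applies along those visits.
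\end{remark}

\begin{remark}[POMDPs and uniformly averaging environments]\label{rem:pomdp}
Consider a finite POMDP in which the joint chain of latent and agent states is irreducible and aperiodic, as in the outer-loop analysis of~\cite{VBB}. Covariances then decay geometrically, so Theorem~\ref{thm:main}(b) gives convergence for all Robbins--Monro rates.

For nonincreasing Robbins--Monro rates, a different hypothesis can replace (b). Let $\mathcal{F}_n=\sigma(Y_k:k\le n)$. Suppose that for each $g_n=\varphi(Y_n)$ of negative mean there are $T\ge1$ and $\eta>0$ such that $\bar g_n:=\frac1T\sum_{j=1}^Tg_{n+j}$ satisfies $\E[\bar g_n|\mathcal{F}_n]\le-\eta$ almost surely. This holds for irreducible finite joint chains, periodic or not. It also holds when $Y_n$ is a continuous function of a Feller chain on a compact metric space with a unique invariant law, since Ces\`aro averages of its transition operator converge uniformly on each continuous function~\cite{Breiman}.

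To prove convergence, put $h_n=\bar g_n-\E[\bar g_n|\mathcal{F}_n]-\eta$, so that $h_n\ge\bar g_n$. This bounded stationary ergodic sequence has mean $-\eta$ and is uncorrelated at lags of $T$ or more. Hence $\sum_n\alpha_nh_n$ drains by Lemma~\ref{lem:drain}(b). Sums of $g_k-\bar g_k$ over intervals are at most $2T\|\varphi\|$ by telescoping. Summation by parts then gives $\sum_{k=m}^{n-1}\alpha_k(g_k-h_k)\le2T\|\varphi\|\alpha_m$. So $\sum_n\alpha_ng_n$ drains, and Lemma~\ref{lem:path} applies.
\end{remark}

\section{Sharpness of the Guarantees}
\label{sec:sharp}

The proof of convergence is complete. We now show that its hypotheses are not artifacts of the method.

\subsection{Necessity of Draining}

\begin{theorem}[Exact criterion]\label{thm:converse}
Fix a sample path and any rates $\alpha_n\ge0$ with $\alpha_n\le1$ for large $n$. The iteration~\eqref{eq:update} converges to $\Qs$ from every starting time and every starting table if and only if $\sum_n\alpha_ng_n$ drains for every sequence~\eqref{eq:g}. If $\sum_n\alpha_n\ind_{\{S_n=s,A_n=a\}}=\infty$ for every pair, then convergence of a single run already implies draining.
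\end{theorem}

\begin{proof}
Draining does not depend on finitely many terms, so sufficiency is Lemma~\ref{lem:path}. For necessity, we keep the notation of its proof.

Suppose that $\sum_nw_n<\infty$ for some pair. Start at a late time $N$ from the table $\Qs+1$. Then $\|\Delta_n\|\le B:=\max\{1,K/(1-\gamma)\}$ for $n\ge N$. By~\eqref{eq:step}, the entry of that pair moves in total by at most $(K+2B)\sum_{n\ge N}w_n$. For large $N$ this is less than $1$, so the run does not converge to $\Qs$.

We may therefore assume $\sum_nw_n=\infty$. Take a run with $\Delta_n\to0$. For large $k$, \eqref{eq:step} gives
\[
\alpha_kg_k=x_{k+1}-x_k+w_k(x_k-e_k-\delta)\le x_{k+1}-x_k-\tfrac\delta2w_k .
\]
Hence $W_n-W_m\le x_n-x_m-\frac\delta2\sum_{k=m}^{n-1}w_k$ for large $m$ and $n\ge m$. Since $x_n\to0$, the series drains.
\end{proof}

\subsection{Necessity of Rates of Order $1/n$}

Remark~\ref{rem:periodic} shows that monotonicity cannot be dropped from Theorem~\ref{thm:main}(a). Neither can the bound on $n\alpha_n$. The reason is the familiar absence of a rate in the ergodic theorem~\cite{Krengel}.

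\begin{theorem}[Failure for slower decay]\label{thm:sharp}
Let $\alpha_n$ be nonincreasing Robbins--Monro rates with $\sup_nn\alpha_n=\infty$. There is an environment satisfying Assumption~\ref{ass:erg}, with one state, one action and two observations, in which $P(Q_n\to\Qs)=0$.
\end{theorem}

\begin{proof}
We use the model~\eqref{eq:scalar} and insert rare long runs of ones. Put $\ell_j=\lceil1/\alpha_{n_j}\rceil$, where $n_1<n_2<\cdots$ are chosen so that $n_j\ge4^{j+1}\ell_j$. This is possible because $\alpha_n\to0$ and $n\alpha_n$ is unbounded. For $j\ge1$ and $t\in\mathbb{Z}$, let $B_{j,t}$ be independent Bernoulli variables of mean $2^{-j-1}/\ell_j$. Set $O_{n+1}=1$ if $B_{j,t}=1$ for some $j$ and some $t\in(n-\ell_j,n]$, and set $O_{n+1}=0$ otherwise.

This process is a shift-commuting function of an i.i.d.\ sequence, so it is stationary and ergodic, and even mixing. The environment's kernel is the conditional law of $O_{n+1}$ given the past. A union bound gives $P(O_1=1)\le\sum_j2^{-j-1}=1/2$.

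The interval $[n_j/2,\,n_j-\ell_j+1]$ contains at least $n_j/4$ integers $t$. The probability that $B_{j,t}=0$ for all of them is at most
\[
\exp\bigl(-2^{-j-1}n_j/(4\ell_j)\bigr)\le\exp(-2^{j-1}),
\]
which is summable. So almost surely, for all large $j$, there are $\ell_j$ consecutive times $n\in[n_j/2,n_j]$ with $O_{n+1}=1$. Their rates sum to at least $\ell_j\alpha_{n_j}\ge1$.

Suppose that $Q_n\to\Qs$ on such a path. Since $(1-\gamma)\Qs\le1/2$, eventually $1-(1-\gamma)Q_n\ge1/4$. By~\eqref{eq:scalar}, $Q_n$ then rises by at least $1/4$ across each late run, contradicting convergence.
\end{proof}

\section{Conclusions}

We reduced the convergence of soft $Q$-learning in a non-Markovian environment to a single queueing inequality, at the cost of a condition that is also necessary. Theorem~1 of~\cite{VBB} holds for arbitrary Robbins--Monro rates when correlations are summable, and in particular for POMDPs with an irreducible aperiodic joint chain. A nonincreasing Robbins--Monro schedule works in every stationary ergodic environment exactly when it is $\mathcal{O}(1/n)$.

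Two directions remain for future work. Tail bounds on the swings $U_N$ may turn~\eqref{eq:lindley} into finite-time guarantees. Also, Lemma~\ref{lem:path} does not use stationarity, so it may apply to agents that change their behavioral policy while learning.

\end{document}
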